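# Uniform in kernel laws of the logarithm for local polynomial regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Selecting the bandwidth of a kernel regression estimator from the data leaves the constant $\sqrt2$ in its law of the logarithm unchanged. We show that averaging over bandwidths increases it for every kernel, and we identify the new constant for local polynomial estimators of any degree in any dimension. When the data may choose among all radially nonincreasing kernels, over the full range of scales, $\sqrt2$ is replaced by $2$.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$, with regression function $g(x)=\mathbb E[Y|X=x]$. Fix $p\ge0$ and let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $p$. For a weight function $w\ge0$, the local polynomial estimator $\hat g_{n,w}(x)$ is the value at $0$ of the $P\in\mathcal P$ minimizing
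$$\sum_{i=1}^n\big(Y_i-P(X_i-x)\big)^2w(X_i-x).$$
We study its standardized deviation
$$T_n(x,w)=\frac{\hat g_{n,w}(x)-\mathbb E[\hat g_{n,w}(x)|X_1,\dots,X_n]}{\operatorname{Var}(\hat g_{n,w}(x)|X_1,\dots,X_n)^{1/2}}.$$

The usual weights are the dilates $K_h(u)=K(u/h^{1/d})$ of one kernel. We assume:

(K.i) $K$ is measurable, bounded and nonnegative, vanishes outside $[-1/2,1/2]^d$, and $\int K=1$;

(K.ii) the class $\{K_h(\cdot-x):h>0,\ x\in\mathbb R^d\}$ is of VC type (see the Appendix);

(K.iii) every $(x,h)$ is a limit of rational pairs along which $K_h(\cdot-x)$ is approximated pointwise.

Condition (K.iii) only serves to ensure measurability. The customary compactly supported kernels satisfy all three conditions.

Einmahl and Mason [10] bounded the deviations of kernel estimators uniformly in $h$. Dony, Einmahl and Mason [8] extended these bounds and deduced the uniform in bandwidth consistency of local polynomial estimators. Exact constants were found in [9] for one bandwidth sequence, and by Varron and Van Keilegom [16] for a range of bandwidths. For $p=0$ and a compact set $I$, under their regularity conditions, these results give
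$$\lim_{n\to\infty}\ \sup_{x\in I}\ \sup_{a_n\le h\le b_n}\frac{|T_n(x,K_h)|}{\sqrt{\log(1/a_n)}}=\sqrt2\quad\text{a.s.}\tag{1.1}$$
This is also the limit for $h=a_n$ alone, so to first order the choice of a bandwidth is free. The same is true of the choice within a VC class of kernels at a single bandwidth (Mason [13]).

One can also combine bandwidths, using the weight
$$w_\pi=\int K_h\,d\pi(h)$$
for a finite measure $\pi$. For $p=0$, every convex combination of estimators with different bandwidths has this form at a given point. If $K$ is uniform on a ball, the $w_\pi$ are the radially nonincreasing kernels, so that choosing $\pi$ amounts to choosing the shape of the kernel. What becomes of (1.1) when the supremum is taken over all these weights?

Applying (1.1) on each dyadic range of bandwidths and adding the results gives only $T_n=O(\log(1/a_n))$. We shall prove that the true order is still $\sqrt{\log(1/a_n)}$, that the limit exists and does not depend on $p$, and that it exceeds $\sqrt2$ for every $K$. For radially nonincreasing kernels we compute it.

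The closest earlier results concern monotone weights and Gaussian noise. At a single point, the supremum over such weights is the chi-bar statistic of order restricted inference [14]. Its square grows logarithmically in the ratio of the extreme scales (see Groeneboom [11]), whereas a single kernel gives an iterated logarithm (Armstrong and Kolesár [2]). In the one-dimensional sequence model, Chatterjee and Lafferty [5] and Bellec [3] obtained logarithmic bounds for related maxima over the location, without exact constants. Our constant has the form of the speed of a branching random walk [4]. The lower bound uses the multiscale second moment method described by Kistler [12], and the empirical process tools are those of [8, 9].

Section 2 states the results and Section 3 proves the general law. Section 4 treats unimodal kernels. The inequalities that we quote are collected in the Appendix.

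## 2 General laws of the logarithm

Let $I\subset\mathbb R^d$ be compact with nonempty interior, and let $J$ be a compact neighbourhood of $I$. Put $\varepsilon=Y-g(X)$. We assume:

(M.i) $X$ has a density $f$ on $J$, and both $f$ and $\sigma^2(x)=\operatorname{Var}(Y|X=x)$ are continuous and strictly positive on $J$;

(M.ii) either $\varepsilon1\{X\in J\}$ is bounded, in which case $\gamma=1$, or $\sup_{x\in J}\mathbb E[|\varepsilon|^r|X=x]<\infty$ for some $r>2$, in which case $\gamma=1-2/r$.

The bandwidth limits satisfy

(H.i) $a_n\searrow0$, $b_n\searrow0$, $na_n\nearrow\infty$, $a_n(n/\log n)^\gamma\to\infty$ and $\log(1/a_n)/\log\log n\to\infty$;

(H.ii) $\log(b_n/a_n)/\log(1/a_n)\to\tau\in(0,1]$.

For example, $a_n=n^{-\alpha}$ with $0<\alpha<\gamma$ and $b_n=1/\log n$ give $\tau=1$.

Let $\mathcal W(a,b)$ be the set of all $w_\pi$, where $\pi\ne0$ is a finite measure on $(0,b]$ with $\pi((0,a))\le\pi([a,b])$. Bandwidths below $a$ are thus allowed, provided they carry at most half of the mass.

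Write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$, and let $W$ be Gaussian white noise on $\mathbb R^d$. For a cone $\mathcal A$ containing $0$, put
$$Z(\mathcal A)=\sup\{W(\psi):\psi\in\mathcal A,\ \|\psi\|\le1\}.$$
Let $Z_R$ be this variable for the cone of all $w_\pi$ with $\pi$ carried by $[1,R]$.

**Proposition 1.** *For $0<\theta<1/2$, the limit*
$$\varphi_K(\theta)=\lim_{R\to\infty}\frac{\log\mathbb E\exp(\theta Z_R^2)}{\log R}$$
*exists and is finite. Moreover $\varphi_K(\theta)\ge c\theta$ for some $c=c(K)>0$.*

Define
$$\Psi_K(\tau)=\inf_{0<\theta<1/2}\frac{1+\tau\varphi_K(\theta)}{\theta}.$$
By Proposition 1, $\Psi_K(\tau)\ge2+c\tau>2$.

**Theorem 1.** *Assume (K.i)–(K.iii), (M.i), (M.ii), (H.i) and (H.ii). With probability 1, for all large $n$ the estimator $\hat g_{n,w}(x)$ is well defined for every $x\in I$ and $w\in\mathcal W(a_n,b_n)$, and*
$$\lim_{n\to\infty}\ \sup_{x\in I}\ \sup_{w\in\mathcal W(a_n,b_n)}\frac{\pm T_n(x,w)}{\sqrt{\log(1/a_n)}}=\sqrt{\Psi_K(\tau)}.$$
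*The limit is the same if only measures carried by $[a_n,b_n]$ are allowed.*

Next let $\mathcal U(a,b)$ be the class of all kernels $w(u)=k(|u|)$, where $k$ is nonincreasing and left continuous, vanishes beyond $b^{1/d}$, and satisfies
$$0<k(0+)=k(0)\le2k(a^{1/d}).$$
No entropy or smoothness condition is imposed on this class.

**Theorem 2.** *Assume (M.i), (M.ii), (H.i) and (H.ii). For every $d\ge1$ and $p\ge0$, with probability 1,*
$$\lim_{n\to\infty}\ \sup_{x\in I}\ \sup_{w\in\mathcal U(a_n,b_n)}\frac{\pm T_n(x,w)}{\sqrt{\log(1/a_n)}}=\sqrt{\Psi_*(\tau)},\qquad \Psi_*(\tau)=\min_{0<s<1}\frac{2s+\tau(1-s)}{s(1-s^2)}.$$
*In particular, the limit equals $2$ when $\tau=1$.*

**Remark.** Consider bands of $c\sqrt{\log(1/a_n)}$ conditional standard deviations around the estimators. They eventually cover the conditional means for all points and all kernels in $\mathcal U(a_n,b_n)$ if $c^2>\Psi_*(\tau)$, and eventually fail to do so if $c^2<\Psi_*(\tau)$. The familiar value $c=\sqrt2$ is too small for every $\tau>0$.

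## 3 Proof of Theorem 1

We approximate each equivalent kernel by a sum of pieces supported on disjoint shells around $x$. The shells make independent contributions to $T_n^2$, and nearby points share their outer shells. The polynomial correction will matter on only two shells.

Constants $C,c$, and those implicit in $\asymp$, depend only on $K,p,d$ and the law of $(X,Y)$, unless stated otherwise.

### 3.1 Mixtures and polynomials

Let $D(t)$ be the closed cube of volume $t$ centred at $0$, and put $|P|_t=\sup_{D(t)}|P|$. If $P_k$ are the homogeneous parts of $P\in\mathcal P$, equivalence of norms and scaling give
$$|P|_t\asymp\max_k|P_k|_1t^{k/d},\qquad \int K_tP^2\asymp\int K_t^2P^2\asymp t|P|_t^2.\tag{3.1}$$
Fix $a\le b$. For $j\in\mathbb Z$ put
$$t_j=2^ja,\qquad\Delta_j=(t_{j-1},t_j],\qquad c_j(P)=\pi(\Delta_j)\,t_j^{1/2}|P|_{t_j},$$
and write $\bar h=h\vee a$.

**Lemma 1.** *Let $w=w_\pi\in\mathcal W(a,b)$ and $P\in\mathcal P$. Then*

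*(i) $\int wP^2\asymp\int h|P|_h^2\,d\pi\asymp\int\bar h|P|_{\bar h}^2\,d\pi$;*

*(ii) $\|wP\|^2\asymp\sum_jc_j(P)^2$;*

*(iii) $\int|P|_{\bar h}\,d\pi\le Ca^{-1/2}\|wP\|$, and hence $\|wP\|_\infty\le Ca^{-1/2}\|wP\|$.*

*(iv) Suppose that $Q\in\mathcal P$ satisfies*
$$Q(0)=1,\qquad\int wQ^2\le2\int w,\tag{3.2}$$
*and define $H$ by $H^{2/d}=\int h^{1+2/d}d\pi\big/\int h\,d\pi$. Then $2^{-d/2}a\le H\le b$, and for $t\le H$ and $\lambda\ge1$,*
$$|Q-1|_t\le C(t/H)^{1/d},\qquad\sum_{t_j>\lambda H}c_j(Q)^2\le C\lambda^{-1}\|wQ\|^2.$$

*Proof.* Part (i) follows from (3.1) and $\pi((0,a))\le\pi([a,b])$.

For (ii), write $c_j=c_j(P)$. Then
$$\|wP\|^2\le C\iint(h\wedge h')|P|_{h\wedge h'}^2\,d\pi\,d\pi\le C\sum_{j,k}2^{-|j-k|/2}c_jc_k\le C\sum_jc_j^2.\tag{3.3}$$
Conversely, dilation is continuous in $L^2$. By (3.1) there is therefore an integer $q_0$ such that $\int K_hK_{h'}P^2\ge ch|P|_h^2$ whenever $1\le h'/h\le2^{1/q_0}$. Split $\Delta_j$ geometrically into $q_0$ intervals. One of them has mass at least $\pi(\Delta_j)/q_0$. Since $K\ge0$, keeping only pairs $h,h'$ in these intervals gives the lower bound.

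For (iii), the integral is at most $2\sum_{j\ge0}c_jt_j^{-1/2}$. Apply Cauchy–Schwarz and (ii).

For (iv), let $\mu=\int w=\int h\,d\pi$. At least half of this integral comes from $[a,b]$, which gives the bounds on $H$. Jensen's inequality for the probability measure $h\,d\pi/\mu$ yields $\int h^{1+2k/d}d\pi\ge\mu H^{2k/d}$ for $k\ge1$. By (i), (3.1) and (3.2), it follows that $|Q_k|_1\le CH^{-k/d}$. This proves the estimate for $Q-1$.

Also $\pi(\Delta_j)t_j|Q|_{t_j}^2\le C\mu$ and $|Q|_{t_j}\ge1$, so $c_j(Q)\le C\mu t_j^{-1/2}$. By Markov's inequality,
$$\tfrac34\mu\le\int_{h\le2^dH}h\,d\pi\le\int_{D(2^dH)}w\le(2^dH)^{1/2}\|w\|.$$
Since $\|w\|\le C\|wQ\|$ by (ii), we obtain $c_j(Q)^2\le C(H/t_j)\|wQ\|^2$. Sum over $t_j>\lambda H$. $\square$

### 3.2 Reduction to disjoint shells

Let $\nu$ be a large integer, and put
$$\delta=2^{-\nu/2},\qquad L=\nu2^\nu,\qquad j_1=\min\{j:t_j\ge b\}.$$
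We first introduce a norm in which to measure approximation errors. For $-\nu\le j\le j_1$, an *elementary function of order $j$ at $z$* is a function
$$t_j^{-1/2}\,P\,K_h(\cdot-x)\,1_B.$$
Here $h<2t_j$, the point $x$ is interior to $z+D(t_j)$, the polynomial $P\in\mathcal P$ satisfies $|P|<1$ on $z+D(4^dt_j)$, and $B$ is a closed cube or the complement of one. An *atom* of order $j$ at $z$ is a difference of two such functions whose $L^2$ norm is less than $\delta$. In particular, an elementary function multiplied by $\delta/C$ is an atom.

Define
$$[\psi]_z=\inf\Big\{\Big(\sum_j\alpha_j^2\Big)^{1/2}:\ \psi=\sum_{j=-\nu}^{j_1}\alpha_j\psi_j\Big\},$$
where each $\psi_j$ is an average, with respect to a probability measure, of atoms of order $j$ at $z$. This quantity satisfies the triangle inequality. For $j\le k$ we have $\int|\psi_j\psi_k|\le\|\psi_j\|_1\|\psi_k\|_\infty\le C\delta2^{-(k-j)/2}$. Hence
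$$\|\psi\|\le C\sqrt\delta\,[\psi]_z,\qquad\|\psi\|_\infty\le C\delta^{-1}a^{-1/2}[\psi]_z.\tag{3.4}$$

Choose an integer $q\ge1/\delta$ such that
$$\|K_h(\cdot-x)-K\|\le\delta\quad\text{for }2^{-1/q}\le h\le1,\ |x|\le1/q.$$
Let $\tilde K=K1_{D(\delta^2)^c}$, so that $\|K-\tilde K\|\le C\delta$. The functions
$$\tilde K_h,\qquad h=2^{k/q},\quad q\nu<k\le qL,$$
vanish outside the shell $D(2^L)\setminus D(1)$. Let $\mathcal C$ be the convex cone they generate, and let $\mathcal E$ be the linear span of their products with elements of $\mathcal P$. Both are finite dimensional.

Let $\mathcal C_j$ and $\mathcal E_j$ be their images under $\psi\mapsto t_j^{-1/2}\psi(\cdot/t_j^{1/d})$. These live on $D(t_{j+L})\setminus D(t_j)$. For $-2L\le i\le j_1$ put
$$\mathcal D_i=\mathcal E_{i+L}+\mathcal E_i+\sum_{k\ge1,\ i-kL\ge-2L}\mathcal C_{i-kL}.$$
The summands have disjoint supports.

**Lemma 2.** *(i) Let $w\in\mathcal W(a,b)$, let $Q$ satisfy (3.2), and put $v=wQ$. If $|x-z|\le t_{-\nu}^{1/d}/(2q)$, there are an index $i$ and a function $\psi\in\mathcal D_i$ with*
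$$[v(\cdot-x)-\psi(\cdot-z)]_z\le C\|v\|.$$

*(ii) Suppose that $t_{\ell L}\le b$ and $\psi\in\sum_{0\le k<\ell}\mathcal C_{kL}$. There is a measure $\pi$ carried by $[a,t_{\ell L}]$ with $[w_\pi-\psi]_0\le C\|\psi\|$.*

*Proof.* (i) Write $v=\int QK_h\,d\pi$ and $c_j=c_j(Q)$. Removing from this integral the intervals $\Delta_j$, for $j$ in a set $S$ of indices exceeding $-\nu$, causes an error of at most $C\delta^{-1}(\sum_{j\in S}c_j^2)^{1/2}$ in the norm $[\cdot]_z$. We make three removals, each at a cost of at most $C\|v\|$.

First remove $h\le t_{-\nu}$. This part is an average of elementary functions of order $-\nu$, multiplied by at most $C\pi((0,b])t_{-\nu}^{1/2}|Q|_a$. By Lemma 1(iii), this factor is at most $C\delta\|v\|$.

Next, averaging over residues shows that for some $o$ modulo $L$ the indices $j\equiv o+1,\dots,o+\nu$ carry at most a fraction $\nu/L=\delta^2$ of $\sum c_j^2$. Remove them.

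Finally, let $i\equiv o$ be the largest index with $t_i\le\delta^dH$. For large $\nu$ we have $-2L\le i\le j_1$ and $t_{i+2L}\ge\delta^{-2}H$. Remove all $j>i+2L$, using Lemma 1(iv).

For each remaining $h\in\Delta_j$, round $h$ up to a number $h'\in\Delta_j$ of the form $a2^{k/q}$. Replace $(QK_h)(\cdot-x)$ by $(Q\tilde K_{h'})(\cdot-z)$ if $j>i$, and by $\tilde K_{h'}(\cdot-z)$ if $j\le i$. The resulting integral is $\psi(\cdot-z)$ with $\psi\in\mathcal D_i$.

Each replacement changes the integrand by $Ct_j^{1/2}|Q|_{t_j}$ times an atom of order $j$. Indeed, the choice of $q$ controls the change in the kernel. The shift changes $Q$ by at most $C\delta|Q|_{t_j}$ on $z+D(4^dt_j)$. For $j\le i$, Lemma 1(iv) gives $|Q-1|_{t_j}\le C\delta$. The total cost is at most $C(\sum c_j^2)^{1/2}\le C\|v\|$.

(ii) Write $\psi=\int\tilde K_h\,d\pi$ with $\pi$ finitely supported. Lemma 1(ii) gives $[w_\pi-\psi]_0\le C\|w_\pi\|$. By (3.4), $\|w_\pi\|\le2\|\psi\|$ when $\delta$ is small. $\square$

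### 3.3 The Gaussian problem

We now prove Proposition 1. For cones with disjoint supports, $Z(\sum\mathcal A_k)^2=\sum Z(\mathcal A_k)^2$, and the terms are independent. Put
$$\Lambda(\theta)=\log\mathbb E\exp(\theta Z(\mathcal C)^2),\qquad\varphi_\delta(\theta)=\frac{\Lambda(\theta)}{L\log2}.$$
These are finite for $\theta<1/2$ and infinite for $\theta\ge1/2$.

Take $a=1$, $b=R$, and let $\zeta=\sup\{W(\psi):[\psi]_0\le1\}$. We use a version of $W$ that is linear and continuous on this set. The atoms of a given order have polynomial $L^2$ covering numbers, with constants independent of the order and of $\delta$. By Dudley's entropy bound, the supremum $G_j$ of $|W|$ over them satisfies
$$\mathbb EG_j^2\le C\delta^2\log(2/\delta)\le C\delta.$$
Since $\zeta^2\le\sum G_j^2$, Gaussian concentration and (3.4) give
$$\log\mathbb E\exp(\zeta^2/(C\delta))\le j_1+\nu+2.$$

Suppose that nonnegative variables satisfy $U\le(1+C\sqrt\delta)U'+C\zeta$, and let $\theta'<\theta$. For small $\delta$ we have $\theta'U^2\le\frac12(\theta+\theta')U'^2+C_{\theta,\theta'}\zeta^2$. The inequalities of Hölder and Jensen then give
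$$\log\mathbb Ee^{\theta'U^2}\le\log\mathbb Ee^{\theta U'^2}+C_{\theta,\theta'}\,\delta\,(j_1+\nu+2).\tag{3.5}$$

Lemma 2, with $Q=1$ and $\ell=\lfloor\log_2R/L\rfloor$, shows that
$$Z_R\le(1+C\sqrt\delta)\max_iZ(\mathcal D_i)+C\zeta,\qquad Z\Big(\sum_{0\le k<\ell}\mathcal C_{kL}\Big)\le(1+C\sqrt\delta)Z_R+C\zeta.$$
There are $O(\log R)$ indices $i$. Each $Z(\mathcal D_i)^2$ is a sum of independent terms: two chi-squared variables of fixed dimension, and at most $j_1/L+2$ copies of $Z(\mathcal C)^2$. Let $\varphi^+$ and $\varphi^-$ be the upper and lower limits in Proposition 1. By (3.5), for $\theta'<\theta<1/2$ and small $\delta$,
$$\varphi^+(\theta')\le\varphi_\delta(\theta)+C_{\theta,\theta'}\delta,\qquad\varphi_\delta(\theta')\le\varphi^-(\theta)+C_{\theta,\theta'}\delta.$$
Thus $\varphi^+$ is finite. It is convex, hence continuous on $(0,1/2)$. Passing through an intermediate value of the argument, we get $\varphi^+(\theta')\le\varphi^-(\theta)$ whenever $\theta'<\theta$. Therefore $\varphi^+=\varphi^-=\varphi_K$, and the same inequalities give
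$$\varphi_\delta(\theta)\to\varphi_K(\theta)\quad\text{as }\delta\to0.\tag{3.6}$$

For the lower bound, put $e_j=K_{2^j}/\|K_{2^j}\|$ and $\alpha_j=W(e_j)^+$ for $0\le j\le\log_2R$. The function $w=\sum\alpha_je_j$ satisfies $W(w)=\sum\alpha_j^2$, and $\|w\|^2\le C\sum\alpha_j^2$ by (3.3). Hence $\mathbb EZ_R^2\ge c\log R$, and Jensen's inequality completes the proof. $\square$

We shall also need that
$$\Psi_\delta:=\inf_{0<\theta<1/2}\frac{1+\tau\varphi_\delta(\theta)}\theta\quad\text{satisfies}\quad\liminf_{\delta\to0}\Psi_\delta\ge\Psi_K(\tau).\tag{3.7}$$
By monotonicity, (3.6) is uniform on compact subintervals of $(0,1/2)$. Small $\theta$ do not affect the infimum. For $\theta\ge\theta_1$ the ratio is at least $2(1+\tau\varphi_\delta(\theta_1))$, whose limit is at least $2\theta_1\Psi_K(\tau)$. Letting $\theta_1\to1/2$ proves (3.7).

### 3.4 Passing to the sample

Fix $1<\lambda<2$ and put $n_k=\lfloor\lambda^k\rfloor$. From now on $n_{k-1}<n\le N:=n_k$, and limits are taken as $k\to\infty$ with $\delta$ fixed. For the upper bound we take $(a,b)=(a_{n_k},b_{n_{k-1}})$, and for the lower bound $(a,b)=(a_{n_{k-1}},b_{n_k})$. In both cases $A:=\log(1/a)$ satisfies
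$$A\sim\log(1/a_n),\qquad\log(b/a)\sim\tau A,\qquad A/\log k\to\infty,\qquad a(N/\log N)^\gamma\to\infty.$$

**Lemma 3.** *With probability 1, uniformly in $n$, $x\in I$, $w\in\mathcal W(a,b)$ and $P\in\mathcal P\setminus\{0\}$,*
$$\sum_{i\le n}(wP^2)(X_i-x)\sim nf(x)\int wP^2,\qquad\sum_{i\le n}(wP)^2(X_i-x)\sim nf(x)\|wP\|^2.$$

*Proof.* For $0\le j\le j_1$, consider the functions $(P^2K_h)(\cdot-x)$ and $(P^2K_hK_{h'})(\cdot-x)$ with $h\le t_j$ and $|P|_{t_j}\le1$. They form a bounded class of VC type, with second moments at most $Ct_j$. By Inequality A.1 and Proposition A.1, their centred sums are
$$O\big(\sqrt{Nt_j\log N}+\log N\big)=o(Nt_j)$$
for all $j$ and $n$, outside an event of probability $O(N^{-1})$. By Borel–Cantelli and the uniform continuity of $f$, each sum therefore differs from $nf(x)$ times the corresponding integral by $o(n)\,\bar h|P|_{\bar h}^2$, for arbitrary $P$.

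Integrate with respect to $\pi$ and $\pi\otimes\pi$, taking $h$ to be the smaller bandwidth in the second case. The errors are negligible by Lemma 1(i)–(iii) and (3.3). $\square$

In particular, the estimator is eventually well defined. Let $Q$ minimize $\sum_i(wQ^2)(X_i-x)$ subject to $Q(0)=1$, and put $v=wQ$. Then $Q$ is orthogonal, for these weights, to the polynomials vanishing at $0$. Hence
$$\hat g_{n,w}(x)=\frac{\sum_iv(X_i-x)Y_i}{\sum_i(wQ^2)(X_i-x)}.\tag{3.8}$$
Comparing $Q$ with the constant $1$ and using Lemma 3, we see that $Q$ eventually satisfies (3.2).

Next we truncate the errors. Let $M$ be a bound for $|\varepsilon|1\{X\in J\}$ in the bounded case, and $M=(N/\log N)^{1/r}$ otherwise. Put
$$\varepsilon_i'=\big(\varepsilon_i1\{|\varepsilon_i|\le M\}-\mathbb E[\varepsilon_i1\{|\varepsilon_i|\le M\}|X_i]\big)1\{X_i\in J\},\qquad S_n(\psi)=\sum_{i\le n}\varepsilon_i'\psi(X_i).$$
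We have
$$M\log N=o(\sqrt{NaA}),\qquad\text{and hence}\qquad Ma^{-1/2}=o(\sqrt{N/A}).\tag{3.9}$$
Indeed, $M^2\log N/(Na)\asymp(\log N/N)^\gamma/a\to0$. If $a\le N^{-\gamma/2}$, then $A\asymp\log N$. Otherwise this ratio is bounded by a negative power of $N$.

In the unbounded case, the strong law gives
$$\sum_{i\le N}|\varepsilon_i1\{X_i\in J\}-\varepsilon_i'|=O(NM^{1-r})=O(M\log N)\quad\text{a.s.}$$
Put $\varrho=\sigma\sqrt f$. By (3.8), (3.9), Lemma 1(iii) and Lemma 3, almost surely and uniformly,
$$T_n(x,w)=(1+o(1))\frac{S_n(v(\cdot-x))}{\varrho(x)\sqrt n\,\|v\|}+o(\sqrt A).\tag{3.10}$$

Let $\mathcal Z\subset I$ be a deterministic set, depending on $k$, with at most $a^{-2}$ points.

**Lemma 4.** *With probability 1, for all large $k$, all $n\le N$, all $z\in\mathcal Z$ and all $\psi$,*
$$|S_n(\psi)|\le C\sqrt{\delta NA}\,[\psi]_z.$$

*Proof.* Let $G_j$ now be the supremum of $|S_N|$ over the atoms of order $j$ at $z$. The underlying class is of VC type, with envelope $Ct_j^{-1/2}|\varepsilon'|1\{X\in z+D(4^dt_j)\}$. The second moment of this envelope is at most $C$, and the members of the class have second moments at most $C\delta^2$. Proposition A.1, Inequality A.1 and (3.9) give $\mathbb EG_j^2\le C\delta N$ for large $k$.

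There are at most $2A$ orders, so
$$\mathbb E\sup_{[\psi]_z\le1}|S_N(\psi)|\le\Big(\sum_j\mathbb EG_j^2\Big)^{1/2}\le C\sqrt{\delta NA}.$$
By (3.4) and (3.9), the summands in this supremum have variance at most $C\delta$ and are uniformly $o(\sqrt{N/A})$. Apply Inequality A.1 with $y=3A$ and sum over $z$. The exceptional probability is at most $4e^{-A}$, which is summable in $k$. $\square$

Define $Z_{n,z}(\mathcal A)$ in the same way as $Z(\mathcal A)$, with $W(\psi)$ replaced by
$$\xi_{n,z}(\psi)=\frac{S_n(\psi(\cdot-z))}{\varrho(z)\sqrt n}.$$
Write $\mathbb P_X$ and $\mathbb E_X$ for probability and expectation given the whole sequence $(X_i)$. Under $\mathbb P_X$, variables attached to disjoint subsets of $\mathbb R^d$ are independent.

**Lemma 5.** *For almost every design, the following hold uniformly in $n$, $z\in\mathcal Z$ and $-2L\le j\le j_1+L$.*

*(i) The conditional variance of $\xi_{n,z}(\psi)$ is $(1+o(1))\|\psi\|^2$, uniformly on $\mathcal E_j$, and $Z_{n,z}(\mathcal C_j)$ converges in conditional law to $Z(\mathcal C)$.*

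*(ii) For $0<\theta<1/2$ and $B>0$,*
$$\mathbb E_X\exp\big(\theta(Z_{n,z}(\mathcal C_j)^2\wedge BA)\big)\to e^{\Lambda(\theta)},\qquad\mathbb E_X\exp\big(\theta(Z_{n,z}(\mathcal E_j)^2\wedge BA)\big)=O(1).$$

*Proof.* Fix an orthonormal basis of $\mathcal E$; it consists of bounded functions. Note that $\operatorname{Var}(\varepsilon'|X=x)\to\sigma^2(x)$ uniformly on $J$. Apply Bernstein's inequality to products of two rescaled basis functions. Since $Nt_j/\log N\to\infty$, and there are only $N^{O(1)}$ triples $(n,z,j)$, the conditional covariance matrices converge uniformly to the identity, almost surely.

By (3.9), the summands of $\xi_{n,z}(\psi)$ are uniformly $o(A^{-1/2})$ on the unit sphere of $\mathcal E_j$. Lindeberg's theorem now gives (i).

Take $\theta<\theta_1<1/2$. The conditional Bernstein inequality, applied on a sufficiently fine finite net of this sphere, gives
$$\mathbb P_X\{Z_{n,z}(\mathcal E_j)>y\}\le C_{\delta,\theta_1}e^{-\theta_1y^2},\qquad0\le y\le\sqrt{BA},$$
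for large $k$. Since $\mathcal C_j\subset\mathcal E_j$, both exponentials in (ii) are uniformly integrable. Thus (ii) follows from (i). $\square$

Put $\beta=\tau/(L\log2)$, so that $j_1/L\sim\beta A$ and $\beta\Lambda=\tau\varphi_\delta$.

### 3.5 The upper bound

Choose $\mathcal Z$ with at most $C_\delta/a$ points, so that every point of $I$ is within $t_{-\nu}^{1/d}/(2q)$ of $\mathcal Z$. Fix $0<\theta<1/2$ and let
$$B=\frac{1+\delta+\tau\varphi_\delta(\theta)}\theta.$$
If a sum of nonnegative terms exceeds $BA$, it is still at least $BA$ after each term is truncated at $BA$. Independence, Lemma 5(ii) and Markov's inequality therefore give
$$\mathbb P_X\{Z_{N,z}(\mathcal D_i)^2>BA\}\le\exp\big(-\theta BA+(\beta\Lambda(\theta)+o(1))A\big)=e^{-(1+\delta-o(1))A}.$$

To include all $n$ in the block, stop at the first $n$ for which some $\psi\in\mathcal D_i$ with $\|\psi\|\le1$ satisfies
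$$S_n(\psi(\cdot-z))>\varrho(z)\sqrt N(\sqrt{BA}+2).$$
By Lemma 5(i), the remaining increment up to time $N$ for this $\psi$ has conditional variance at most $2\varrho(z)^2N$. With probability at least $1/2$ it is at least $-2\varrho(z)\sqrt N$. Hence the probability of stopping is at most twice the probability just estimated.

Summing over $z$ and the $O(A)$ indices $i$ gives $e^{-(\delta-o(1))A}$, which is summable in $k$. Almost surely, therefore, no stopping occurs for large $k$. Combining this with Lemma 2(i), (3.4), Lemma 4 and (3.10), we obtain
$$\limsup_{n\to\infty}\ \sup_{x,w}\frac{T_n(x,w)}{\sqrt A}\le\sqrt\lambda\,\big((1+C\sqrt\delta)\sqrt B+C\sqrt\delta\big).$$
Let $\delta\to0$ using (3.6), let $\lambda\to1$, and minimize over $\theta$. This proves the upper bound.

### 3.6 The lower bound

**A large deviation on each layer.** Fix $0<y<y_1<y_2<\Psi_\delta$. Since $\Lambda\ge0$ on $[0,\infty)$,
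$$\sup_{\theta\ge0}\big(\theta y_1-\beta\Lambda(\theta)\big)\le y_1/y_2<1.$$
Let $V_1,V_2,\dots$ be independent copies of $Z(\mathcal C)^2$. By Cramér's theorem (see the Appendix), for every sufficiently small $\eta\in(0,\tau/2)$ there is an integer $m$ with
$$\mathbb P\{V_1+\dots+V_m>my/\beta\}>\rho:=e^{-m(1-3\eta)/\beta}.$$
Put $s_l=t_{lmL}$, and let $\ell$ be the largest integer with $s_\ell\le ba^{2\eta}$. Then $\ell m/\beta\sim(1-2\eta/\tau)A$. For large $k$ we thus have
$$\rho^{-\ell}\le a^{3\eta-1},\qquad s_\ell/a\le a^{2\eta-1}.\tag{3.11}$$

For $0\le l<\ell$, call layer $l$ at $z$ *good* if
$$\sum_{lm\le i<(l+1)m}Z_{n,z}(\mathcal C_{iL})^2>my/\beta.$$
This event depends only on the observations in $z+(D(s_{l+1})\setminus D(s_l))$. By Lemma 5(i), its conditional probability is at least $\rho$ for large $k$. Let $E_z$ be the event that all $\ell$ layers at $z$ are good.

**A point with all layers good.** The set $I$ contains at least $c_Ia^{-\eta}$ cubes of volume $a^\eta$, separated by $a^{\eta/d}$ in the maximum norm. In each cube take a lattice of mesh $a^{1/d}$, with $n_*\asymp a^{\eta-1}$ points. Let $\mathcal Z$ be the union of these lattices. Events belonging to different cubes are conditionally independent.

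Consider $z,z'$ in one cube. If $|z-z'|_\infty>s_\ell^{1/d}$, then $E_z$ and $E_{z'}$ are independent. Suppose instead that
$$s_l^{1/d}<|z-z'|_\infty\le s_{l+1}^{1/d},\qquad 0\le l<\ell.$$
Then $z'+D(s_l)$ is disjoint from $z+D(s_l)$ and contained in $z+D(s_{l+2})$. So the layers $0,\dots,l-1$ at $z'$ are disjoint from all layers at $z$ except possibly $l$ and $l+1$. Dropping the other requirements gives
$$\mathbb P_X(E_z\cap E_{z'})\le\rho^{-(\ell-l)-2}\,\mathbb P_X(E_z)\,\mathbb P_X(E_{z'}).$$
For each $z$ there are $O(s_l/a)$ such points $z'$, with a constant depending on $m$ and $\delta$. For the at most $3^d$ points with $|z-z'|_\infty\le s_0^{1/d}$, the same inequality holds with the factor $\rho^{-\ell}$.

The variable $F=n_*^{-1}\sum_z1_{E_z}/\mathbb P_X(E_z)$, with the sum taken over one cube, has conditional mean $1$. The terms in the following sum form a geometric progression, so (3.11) gives
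$$\operatorname{Var}_XF=O\Big(\frac1{n_*}\sum_{l=0}^{\ell}\frac{s_l}a\,\rho^{-(\ell-l)}\Big)=O(Aa^{\eta}).$$
Thus, with conditional probability at least $1/2$, a given cube contains a point $z$ at which $E_z$ occurs. The probability that no cube does is at most $2^{-c_Ia^{-\eta}}$. This is summable in $n$, because eventually $a^{-\eta}\ge(\log n)^2$.

Consequently, almost surely for all large $n$, there are $z\in\mathcal Z$ and $\psi\in\sum_{0\le i<\ell m}\mathcal C_{iL}$ with
$$\|\psi\|=1,\qquad\xi_{n,z}(\psi)\ge\sqrt{(1-2\eta/\tau-o(1))\,yA}.\tag{3.12}$$

**Realizing $\psi$ by a fit of degree $p$.** Lemma 2(ii) provides $w_0=w_{\pi_0}$, with $\pi_0$ carried by $[a,s_\ell]$, such that $[w_0-\psi]_0\le C$. In particular $\|w_0\|\le C$ and $\mu_0:=\int w_0\le Cs_\ell^{1/2}$.

We add a low, wide component, which will make the polynomial correction negligible on the support of $w_0$:
$$w=w_0+(\mu_0/b)K_b.$$
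The corresponding measure is carried by $[a,b]\subset[a_n,b_n]$, and its scale $H$ in Lemma 1(iv) is at least $2^{-d/2}b$. Let $Q$ be the polynomial in (3.8) for this weight at $x=z$, and put $v=wQ$. Then $|Q-1|_{s_\ell}\le Ca^{2\eta/d}$ and $|Q|_b\le C$. Since
$$v-w_0=(Q-1)w_0+(\mu_0/b)QK_b,$$
Lemma 1(ii) gives
$$[v-w_0]_0\le C\delta^{-1}\big(a^{2\eta/d}+\mu_0b^{-1/2}\big)\le C\delta^{-1}\big(a^{2\eta/d}+a^\eta\big)\to0.$$
Hence $[v-\psi]_0\le C$. By (3.4), Lemma 4, (3.10) and (3.12), for small $\delta$ and $\eta$ and for $y\ge1$,
$$\liminf_{n\to\infty}\ \sup_{x,w}\frac{T_n(x,w)}{\sqrt A}\ge\frac{\sqrt{(1-2\eta/\tau)y}-C\sqrt\delta}{1+C\sqrt\delta}.$$
Let $\eta\to0$, then $y\to\Psi_\delta$, then $\delta\to0$, and use (3.7). This proves the lower bound, using only measures carried by $[a_n,b_n]$. Replacing $Y$ by $-Y$ gives the other sign. $\square$

## 4 Application to unimodal kernels

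### 4.1 Calculation for the uniform kernel

We prove Theorem 2. Let $K$ be the uniform density on the closed ball of radius $1/2$. It satisfies (K.i)–(K.iii), and the layer cake formula shows that $\mathcal U(a,b)=\mathcal W(2^da,2^db)$. By Theorem 1, it suffices to show that
$$\varphi_K(\theta)=\tfrac12\big((1-2\theta)^{-1/2}-1\big).\tag{4.1}$$
Indeed, the substitution $s=\sqrt{1-2\theta}$ then turns $\Psi_K$ into $\Psi_*$, and
$$\Psi_*(1)=\min_{0<s<1}\frac1{s(1-s)}=4.$$

Let $U_m$ be the norm of the projection of a standard normal vector in $\mathbb R^m$ onto the cone $\{\alpha_1\ge\dots\ge\alpha_m\ge0\}$. The supports of the $K_h$ are nested, with volumes proportional to $h$. Restricting $\pi$ to the integers therefore shows that $Z_R$ dominates a copy of $U_{\lfloor R\rfloor}$.

In the other direction, rounding $h\in[1,R]$ up to a multiple of $\delta^2$ changes $w_\pi$ by at most $C\|w_\pi\|$ in the norm $[\cdot]_0$. Hence $Z_R\le(1+C\sqrt\delta)U'+C\zeta$, where $U'$ is a copy of $U_{\lceil R/\delta^2\rceil}$.

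The projection consists of the positive parts of the slopes of the least concave majorant of the partial sums [14]. So $U_m^2$ is the sum, over the faces of this majorant, of the squared positive part of the increment divided by the length. Let $N_0$ be standard normal and put
$$\kappa=\mathbb Ee^{\theta(N_0^+)^2}=\tfrac12\big(1+(1-2\theta)^{-1/2}\big).$$
By Lemma A.1, $\mathbb Ee^{\theta U_m^2}$ is the generating function, evaluated at $\kappa$, of the number of cycles of a uniform random permutation of $m$ letters. Thus
$$\log\mathbb Ee^{\theta U_m^2}=\sum_{k=1}^m\log\Big(1+\frac{\kappa-1}k\Big)\sim(\kappa-1)\log m.$$
Together with (3.5) and continuity in $\theta$, this proves (4.1). $\square$

**Corollary 1.** *Let $K(u)=k(|u|)$ satisfy (K.i)–(K.iii), with $k$ nonincreasing, left continuous and continuous at $0$. Then for $0<\tau\le1$,*
$$2<\Psi_K(\tau)\le\Psi_*(\tau)\le4.$$

*Proof.* Choose $c>0$ with $k(c^{1/d})\ge k(0)/2$. If $\pi$ is carried by $[a_n,b_n]$, then $w_\pi\in\mathcal U(ca_n,b_n)$. Now compare the last assertion of Theorem 1 with Theorem 2. $\square$

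### 4.2 Uniform in kernel consistency

Let
$$e_p(b)=\sup_{x\in I}\ \inf_{P\in\mathcal P}\ \sup_{x+D(b)}|g-P|.$$

**Corollary 2.** *Under the assumptions of Theorem 2, with probability 1,*
$$\sup_{w\in\mathcal U(a_n,b_n)}\ \sup_{x\in I}|\hat g_{n,w}(x)-g(x)|=O\Big(\sqrt{\frac{\log(1/a_n)}{na_n}}+e_p(2^db_n)\Big).$$
*In particular, if $g$ is continuous on $J$, the estimator is uniformly consistent however the kernel in $\mathcal U(a_n,b_n)$ depends on the data and on the location.*

*Proof.* Write (3.8) as $\sum_i\omega_iY_i$. Since $|Q|_h\ge1$, Lemma 1(i) and Lemma 3 show that its denominator is at least $cn\int w$. By Cauchy–Schwarz,
$$\sum_i|\omega_i|\le\bigg(\frac{\sum_iw(X_i-x)}{\sum_i(wQ^2)(X_i-x)}\bigg)^{1/2}\le C.$$
The estimator reproduces polynomials in $\mathcal P$, so its conditional bias is at most $Ce_p(2^db_n)$. Also
$$\sum_i\omega_i^2\le\frac{C\|w\|_\infty}{n\int w}\le\frac C{na_n}.$$
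Apply Theorem 2. $\square$

**Remark.** For smooth kernels, such as Epanechnikov's, Theorem 1 identifies the limit and Corollary 1 bounds it, but we have no closed form for $\varphi_K$.

## 5 Appendix

A class $\mathcal G$ with envelope $F$ is of *VC type* if, for some $C_0,\nu_0$, every probability measure $P$ and every $0<\epsilon<1$, it can be covered by $C_0\epsilon^{-\nu_0}$ balls of radius $\epsilon\|F\|_{L^2(P)}$ in $L^2(P)$. For bounded classes we take $F$ constant.

Sums and products of bounded classes of VC type are again of VC type. Multiplying by a fixed function preserves the property, with the envelope multiplied by its absolute value (see [8, Lemma A.1]). Uniformly bounded classes of polynomials of fixed degree, restricted to cubes, are of VC type.

By (K.iii), the classes used above are pointwise measurable once their parameters range over open sets. This is built into the definition of atoms. In Lemma 3 it is achieved by slightly enlarging the class and letting the two kernel factors have different centres.

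Let $\chi_1,\chi_2,\dots$ be i.i.d., and let $\mathcal G$ be a pointwise measurable class with $|\psi|\le M$ and $\mathbb E\psi(\chi_1)^2\le\sigma_0^2$ for all $\psi\in\mathcal G$. Put
$$G_n=\sup_{\psi\in\mathcal G}\Big|\sum_{i\le n}\big(\psi(\chi_i)-\mathbb E\psi(\chi_i)\big)\Big|.$$
The first tool is Talagrand's inequality [15], in the maximal form of [9] and [8, Inequality A.1].

**Inequality A.1.** *For a universal constant $C$ and all $y>0$,*
$$\mathbb P\Big\{\max_{n\le N}G_n\ge C\big(\mathbb EG_N+\sigma_0\sqrt{Ny}+My\big)\Big\}\le4e^{-y}.$$
*In particular, $\mathbb EG_N^2\le C\big((\mathbb EG_N)^2+N\sigma_0^2+M^2\big)$.*

The second is the moment bound of [6, Corollary 5.1]; see also [10].

**Proposition A.1.** *Suppose in addition that $\mathcal G$ is of VC type with envelope $F\le M$, and that $\mathbb EF(\chi_1)^2\le\beta_0^2$ and $\sigma_0\le\beta_0$. Then, with $C$ depending only on $C_0$ and $\nu_0$,*
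$$\mathbb EG_N\le C\Big(\sigma_0\sqrt{N\log(e\beta_0/\sigma_0)}+M\log(e\beta_0/\sigma_0)\Big).$$

We used Cramér's theorem in the following form [7, Corollary 2.2.19]. For i.i.d. nonnegative variables $V_i$ and $u>0$,
$$\lim_{m\to\infty}\frac1m\log\mathbb P\{V_1+\dots+V_m\ge mu\}=-\sup_{\theta\ge0}\big(\theta u-\log\mathbb Ee^{\theta V_1}\big).$$

The last lemma goes back to Sparre Andersen and Spitzer; see [1, Theorem 1].

**Lemma A.1.** *Consider the least concave majorant of a random walk with $m$ standard normal steps. The unordered collection of the lengths and increments of its faces has the following law. The lengths are the cycle lengths of a uniform random permutation of $m$ letters. Given the lengths, the increments are independent centred normal variables with these lengths as variances.*
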